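# The Price of the Quadratic Programming Reformulation in Long-Term Rehearsal Learning with Independent Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-term rehearsal learning chooses alterations so that the time average of $d$ outcomes falls in a desired region. For linear systems with symmetric log-concave noise and a symmetric convex region, Du et al. showed that a quadratic program (QP) is optimal under a *unique-target* assumption. We determine how much of this guarantee survives without that assumption, when parameters are known, alterations are unconstrained, and the noise terms are independent. The *price* of a class of policies is the factor by which the region must be dilated for the class to match the best policy at reliability $1-\delta$. For $e^{-\sqrt d}\le\delta\le1/2$, we prove that (i) the worst-case price of the QP, with its weights and aim point chosen optimally, is $\Theta(\log(d/\delta))$, and (ii) the worst-case price of affine policies is
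$$\Theta\Big(\log d+\frac{\log(1/\delta)}{\log\big(2+\log(1/\delta)/\log d\big)}\Big).$$
The upper bounds hold for every horizon, and the lower bounds use two rounds and Laplace noise. The main tool is a strengthening of Pisier's $K$-convexity inequality from Gaussian variables to independent symmetric variables with exponential tails, with no loss in the factor $\log d$.

## 1 Introduction

When a model predicts a bad outcome, the next question is which action would prevent it. Zhou [2] calls this problem *avoiding undesired future* (AUF), and *rehearsal learning* addresses it through the influence relations among the variables [3]. Du et al. [1] study a long-term version, in which the average $\bar{\mathbf Y}\in\mathbb R^d$ of the outcomes over $L+1$ rounds should fall in a region $\mathcal S$. Their far-sighted method solves a QP in every round to move the predicted mean to the center of $\mathcal S$. Their analysis covers symmetric log-concave noise, such as uniform and Laplace noise.

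The guarantee requires *unique targets*: the remaining alterations must be able to move the mean in every direction. In the last round this needs at least $d$ alterable variables. A fund that tracks a hundred risk exposures with fifty instruments, for example, violates the assumption. Du et al. show by a planar example that the QP can then be suboptimal [1, Appx. A]. This leaves open whether a better QP would repair the method.

Three difficulties arise. (i) The best policy may be nonlinear, and nothing controls its outcome when it fails. (ii) A QP reacts only to the predicted mean, so it is more restricted than a general affine policy. (iii) The classical tool for comparing linear and nonlinear maps, Pisier's inequality [6], concerns Gaussian variables or random signs. Transferring it to Laplace noise by comparison of norms gives $\log^{3/2}d$, which is not the right order.

Our contributions are as follows. In the first two, the noise terms are independent, symmetric and log-concave, and the lower bounds require $\delta\ge e^{-\sqrt d}$.

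1. We show that a QP with one fixed weight matrix and aim point has price $O(\log(d/\delta))$. An example with interval constraints and Laplace noise shows that no such QP does better.
2. We determine the worst-case price of affine policies. At high reliability it is smaller by an unbounded factor, a separation that cannot occur under Gaussian noise.
3. We extend Pisier's inequality to independent symmetric variables with exponential tails, keeping the factor $\log d$.
4. We extend the QP upper bound to noise that is dependent within blocks. It remains sharp for blocks of bounded size.

## 2 Preliminaries

A linear structural rehearsal model (SRM) generates the variables $\mathbf V_t=(\mathbf X_t,\mathbf Z_t,\mathbf Y_t)$ of round $t$ by linear equations in $\mathbf V_t$ and $\mathbf V_{t-1}$ with additive noise [1, 3]. In each round $t=0,\dots,L$, the decision maker sees the context $\mathbf X_t$ and sets $\mathbf Z_t=z_t$. The outcome $\mathbf Y_t$ is then generated. As in [1, Thm. 3.4], the parameters are known and $z_t$ is unconstrained.

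Let $s$ be the center of $\mathcal S$, and condition on everything seen before the first decision. Unrolling the equations as in [1, Prop. 3.1] gives
$$y:=\bar{\mathbf Y}-s=\mu+\sum_{t=1}^{L+1}A_t\xi_t+\sum_{t=0}^{L}H_tz_t. \tag{1}$$
Here $\mu,A_t,H_t$ are deterministic, and $\xi_t$ is the noise realized after decision $t-1$ and before the next decision, if there is one. We write $\xi$ for the stacked noise. The directions that can still be corrected in round $t$ form the subspace
$$E_t=\sum_{j\ge t}\operatorname{range}H_j,\qquad E_0\supseteq\dots\supseteq E_{L+1}=\{0\}.$$
The unique-target assumption in round $t$ says that $E_t=\mathbb R^d$.

Throughout, $|\cdot|$ is the Euclidean norm, $C$ and $c$ are positive universal constants, and
$$\ell=\log(ed),\qquad q=\log(1/\delta),\qquad 0<\delta\le1/2.$$

Let $\psi_m\ge1$ be the least constant such that $\operatorname{Var}F(\zeta)\le\psi_m^2\,\mathbb E|\nabla F(\zeta)|^2$ for all smooth $F$ and all log-concave $\zeta$ with identity covariance in dimension at most $m$. Klartag [12] proved $\psi_m\le C\sqrt{\log(2m)}$. The recent proofs of the Kannan–Lovász–Simonovits conjecture, discussed in [13], give $\psi_m\le C$. We keep $\psi_m$ explicit and do not rely on them.

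## 3 The proposed approach

Sec. 3.1 formulates the comparison, and Sec. 3.2 describes what a weighted QP can achieve. Sec. 3.3 gives the inequality behind the upper bounds, and Sec. 3.4 states the main results. All proofs are in Appx. B.

### 3.1 Formulation

**Assumption 3.1.**

1. **(Noise)** The vector $\xi$ consists of independent blocks of dimension at most $m$, each contained in one $\xi_t$. Each block is symmetric and log-concave. Its covariance is absorbed into $A_t$ and taken to be the identity.
2. **(Symmetric $\mathcal S$)** The set $\mathcal S-s$ is the unit ball of a norm $\|\cdot\|$ on $\mathbb R^d$.

Independent noise terms correspond to $m=1$. Larger blocks allow dependent noise among mutually influencing variables. Nothing is assumed about the subspaces $E_t$.

A *policy* chooses $z_t$ as a measurable, possibly randomized, function of $\xi_1,\dots,\xi_t$. It is *affine* if these functions are deterministic and affine. A *weighted QP policy* has a positive definite matrix $W$ and an aim point $w$. In round $t$ it solves
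$$\min_{z_t,\dots,z_L}\ \big|W^{1/2}\big(\mathbb E[y\mid\text{past},z_t,\dots,z_L]-w\big)\big|^2 \tag{2}$$
and executes $z_t$. The far-sighted method of [1] is the case $W=I$, $w=0$.

The *tolerance* of a class of policies is
$$r(\delta)=\inf\{r>0:\ \text{some policy in the class has }\mathbb P(\|y\|\le r)\ge1-\delta\}.$$
We write $r_{\rm opt}$, $r_{\rm aff}$ and $r_{\rm QP}$ for all policies, affine policies and weighted QP policies. The *price* of a class is $r(\delta)/r_{\rm opt}(\delta)$.

### 3.2 Weighted QP reformulation

Let $B=[B_1,\dots,B_{L+1}]$. Call $(b,B)$ a *lift* if $b\in\mu+E_0$ and $\operatorname{range}(B_t-A_t)\subseteq E_t$ for every $t$.

**Proposition 3.2.**

1. *The outcomes of affine policies are exactly the vectors $b+B\xi$ with $(b,B)$ a lift.*
2. *Let $P_t$ be the $W$-orthogonal projection with kernel $E_t$. The policy (2) has outcome $y=w+P_0(\mu-w)+\sum_tP_tA_t\xi_t$.*
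3. *For every lift $(b,B)$, some weighted QP policy has outcome $b+B'\xi$ with $B'B'^{\mathsf T}\preceq BB^{\mathsf T}$.*

Thus $r_{\rm opt}\le r_{\rm aff}\le r_{\rm QP}$, and a QP does at least as well as any affine policy in covariance. Under non-Gaussian noise a smaller covariance need not give a higher success probability. We therefore need a bound on $\|B\xi\|$ that is monotone in $BB^{\mathsf T}$.

### 3.3 An inequality for non-Gaussian noise

For a matrix $B$ with $d$ rows, define
$$\nu(B)=\inf\big\{(\mathbb E\|f\|^2)^{1/2}:\ \mathbb E[fg^{\mathsf T}]=B\big\},$$
where $f$ ranges over random vectors defined jointly with a standard Gaussian vector $g$. This quantity is monotone in $BB^{\mathsf T}$ (Appx. B.1). Pisier's inequality states that $\mathbb E\|Bg\|\le C\ell\,\nu(B)$.

**Theorem 3.3.** *Let $O$ be a stack of independent symmetric random vectors $O_i$ with $\mathbb E e^{|O_i|}\le2$. For every norm on $\mathbb R^d$ and every $B$,*
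$$\mathbb E\|BO\|\le C\ell\,\nu(B).$$

**Remark.** For Laplace variables, $\mathbb E\|BO\|$ can exceed $\mathbb E\|Bg\|$ by a factor of order $\sqrt\ell$. The theorem shows that this loss and Pisier's loss do not multiply. Exponential tails are necessary for i.i.d. scalar variables. Indeed, $\nu(I)\le C$ in the maximum norm, by taking $f$ proportional to $\operatorname{sgn}g$, so the conclusion forces $\mathbb E\max_{i\le d}|O_i|=O(\log d)$.

**Proposition 3.4.** *Under Ass. 3.1:*

1. *each block $\zeta$ can be coupled with a standard Gaussian $g$ so that $\mathbb E[\zeta g^{\mathsf T}]$ is symmetric and $\succeq I/(2\psi_m)$;*
2. *$\mathbb E\|B\xi\|\le C\psi_m\sqrt{\log(2m)}\;\ell\,\nu(B)$ for every $B$.*

### 3.4 Theoretical analysis

**Theorem 3.5.** *Under Ass. 3.1, for every horizon and every $0<\delta\le1/2$,*
$$r_{\rm QP}(\delta)\le C\psi_m^2\big(\sqrt{\log(2m)}\;\ell+q\big)\,r_{\rm opt}(1/2).$$
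*In particular, for bounded $m$ the price of the weighted QP is $O(\ell+q)$.*

The next result shows that this order cannot be improved, even for interval constraints.

**Theorem 3.6.** *Let $d\ge2$. There is a linear SRM with $L=1$, independent Laplace noise and a box $\mathcal S$ such that, for all $e^{-\sqrt d}\le\delta\le1/2$,*
$$r_{\rm QP}(\delta)\ge c(\ell+q)\,r_{\rm opt}(\delta)>0.$$

An affine policy can respond differently to two noise sources that cause the same uncorrectable displacement. A QP cannot. The last theorem measures the worst-case value of this freedom.

**Theorem 3.7.** *Let $\Lambda=\ell+q/\log(2+q/\ell)$.*

1. *Under Ass. 3.1 with $m=1$, we have $r_{\rm aff}(\delta)\le C\Lambda\,r_{\rm opt}(\delta)$ for every horizon and every $0<\delta\le1/2$.*
2. *For each $d\ge2$ and $e^{-\sqrt d}\le\delta\le1/2$, there are a linear SRM with $L=1$ and independent Laplace noise, and a symmetric convex $\mathcal S$, with $r_{\rm aff}(\delta)\ge c\Lambda\,r_{\rm opt}(\delta)>0$.*

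**Remark.** In the system of Thm. 3.6, it follows that $r_{\rm QP}/r_{\rm aff}\ge c\log(2+q/\ell)$. Under Gaussian noise, by contrast, $r_{\rm QP}\le2r_{\rm aff}$ in every system (Appx. A).

## 4 Related work

**Rehearsal learning.** Qin et al. [3] introduced the SRM. Du et al. [4] obtain optimal single-round decisions under Gaussian noise and a structural condition, and a non-parametric method appears in [5]. The closest work is [1], which supplies the long-term objective, the log-concave noise model and the QP. It gives no approximation guarantee when unique targets fail.

**Affine policies.** In robust optimization, affine policies are optimal for certain one-dimensional multistage problems [14], and can lose a factor polynomial in the dimension in two-stage problems [15]. For stochastic programs, Kuhn et al. [16] bound the loss on a given instance by duality. We compare tolerances at a prescribed reliability, in the worst case over systems and symmetric convex regions.

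**Geometry of normed spaces.** For Gaussian variables and random signs, the factor $\log d$ is due to Pisier [6], and Bourgain [7] showed that it is sharp. Using $K$-convexity to lift Gaussian vectors from a quotient space is also classical. Eldan and Lehec [10] compared log-concave and Gaussian norms, and the optimal factor is $\sqrt{\log d}$ [11]. Together these results give $\mathbb E\|B\xi\|\le C\ell^{3/2}\nu(B)$, the best earlier bound we know even for independent Laplace variables.

Our proof of Thm. 3.3 ends with the Bernstein-inequality argument of Bourgain and Milman [8]; see also [9]. Its new ingredient is the family of couplings (4). The proof of Prop. 3.4 follows the martingale method of [10], with the Langevin diffusion in place of stochastic localization. The lower bounds build on Kashin's subspaces [17] and on Bourgain's example.

## 5 Conclusion

Without unique targets, and under independent symmetric log-concave noise, the best weighted QP is optimal up to a dilation of order $\log(d/\delta)$. Affine policies save a factor of order $\log(2+q/\ell)$ in the worst case. Both orders are sharp for $\delta\ge e^{-\sqrt d}$. For large dependent blocks our bounds differ by at most $C\psi_m^2\sqrt{\log(2m)}$, and we do not know whether this gap can be closed. The upper bounds show that good weights exist; we do not analyze the cost of computing them.

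## A Discussion of our approach

**With unique targets the price is one.** If $E_L=\mathbb R^d$, the method of [1] has outcome $A_{L+1}\xi_{L+1}$. Every other outcome is this vector plus an independent one. Anderson's inequality, (F1) below, then gives $r_{\rm QP}=r_{\rm opt}$.

**Weights are needed.** Let $y=(\xi,z)\in\mathbb R^2$, with $z$ chosen after $\xi$ is seen, and let $\|y\|=\max\{|y_1|,|y_1-y_2|/\epsilon\}$ with $\epsilon<1$. The unweighted QP chooses $z=0$. Its tolerance is $1/\epsilon$ times that of $z=\xi$.

**Gaussian noise does not separate the two classes.** Suppose $\mathbb P(\|b+Bg\|\le r)\ge1-\delta$. Then $\|b\|\le r$ by (F4) below. For $B'$ as in Prop. 3.2(3), $Bg$ has the law of $B'g$ plus an independent Gaussian vector. Hence $\mathbb P(\|B'g\|\le r)\ge1-\delta$ by (F1), and $r_{\rm QP}\le2r_{\rm aff}$.

## B Proofs

### B.1 Standard facts

Linear images and independent stacks of symmetric log-concave vectors are symmetric and log-concave. Let $\zeta$ be such a vector and $N$ a seminorm.

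**(F1)** [18] If $v$ is independent of $\zeta$, then $\mathbb P(N(v+\zeta)\le r)\le\mathbb P(N(\zeta)\le r)$.

**(F2)** [19] For $t\ge1$, $\mathbb P(N(\zeta)>tr)\le\mathbb P(N(\zeta)>r)^{(t+1)/2}$. Hence $\mathbb P(N(\zeta)\le r)\ge1/4$ implies $\mathbb EN(\zeta)^2\le Cr^2$.

**(F3)** [20, Ch. 4] Poincaré inequalities tensorize and imply exponential concentration. Under Ass. 3.1, every 1-Lipschitz $F$ therefore satisfies $\mathbb E\exp\big(|F(\xi)-\mathbb EF(\xi)|/(C\psi_m)\big)\le2$.

**(F4)** If $v$ is fixed and $\mathbb P(N(v+\zeta)\le1)\ge p>0$, then $N(v)\le\max\{1,1/p-1\}$.

To prove (F4), suppose $\alpha=N(v)>1$. Take a linear functional $\phi$ with $|\phi|\le N$ and $\phi(v)=-\alpha$. The event forces $\phi(\zeta)\in[\alpha-1,\alpha+1]$. As $\phi(\zeta)$ is symmetric and unimodal, this has probability at most $1/(\alpha+1)$.

We also use three properties of $\nu$:
$$\|Bx\|\le\nu(B)|x|,\qquad \nu(BR)\le\|R\|_{\rm op}\,\nu(B),\qquad B'B'^{\mathsf T}\preceq BB^{\mathsf T}\Rightarrow\nu(B')\le\nu(B). \tag{3}$$
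The first follows from $Bx=\mathbb E[f\langle g,x\rangle]$ and Cauchy–Schwarz. For the second, let $R$ be a contraction and $g'$ an independent standard Gaussian vector. Then $\tilde g=R^{\mathsf T}g+(I-R^{\mathsf T}R)^{1/2}g'$ is standard Gaussian, and $\mathbb E[f\tilde g^{\mathsf T}]=BR$. In the third, the hypothesis gives $B'=BR$ for a contraction $R$.

### B.2 Proof of Prop. 3.2

*Part 1.* The policy $z_j=c_j+\sum_{t\le j}K_{jt}\xi_t$ gives $b=\mu+\sum_jH_jc_j$ and $B_t=A_t+\sum_{j\ge t}H_jK_{jt}$. These are exactly the lifts.

*Part 2.* Let $\rho_t$ be the predicted value of $y-w$ under the plan chosen in round $t$, and let $\rho_{L+1}=y-w$. Then $\rho_0=P_0(\mu-w)$. In round $t$ the old plan predicts $\rho_{t-1}+A_t\xi_t$, and changing the plan adds an arbitrary element of $E_t$. The ranges of the $P_t$ increase with $t$, so
$$\rho_t=P_t(\rho_{t-1}+A_t\xi_t)=\rho_{t-1}+P_tA_t\xi_t.$$

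*Part 3.* By induction on $t$, we construct projections $P_1,\dots,P_t$ with kernels $E_1,\dots,E_t$ and increasing ranges such that
$$\sum_{j\le t}P_jA_j(P_jA_j)^{\mathsf T}\preceq\sum_{j\le t}B_jB_j^{\mathsf T}.$$
Given the projections for $t-1$, put $\Sigma=\sum_{j<t}P_jA_j(P_jA_j)^{\mathsf T}+B_tB_t^{\mathsf T}$. If $v\perp E_t$ and $\Sigma v\in E_t$, then $v^{\mathsf T}\Sigma v=0$, so $\Sigma v=0$. Hence there is a projection $P$ with kernel $E_t$ whose range contains $\Sigma E_t^\perp$.

The range of $P^{\mathsf T}$ is $E_t^\perp$, so $(I-P)\Sigma P^{\mathsf T}=0$. Therefore
$$\Sigma=P\Sigma P^{\mathsf T}+(I-P)\Sigma(I-P)^{\mathsf T}\succeq P\Sigma P^{\mathsf T}.$$
Set $P_t=P$, and replace $P_j$ by $PP_j$ for $j<t$. The map $PP_j$ vanishes on $E_j$ and equals the identity modulo $E_j$, so it is a projection with kernel $E_j$. The ranges still increase. Since $PB_t=PA_t$, the new covariance is $P\Sigma P^{\mathsf T}$. This completes the induction.

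Let $F_t$ be the range of the final $P_t$. Then
$$\mathbb R^d=F_1\oplus(F_2\cap E_1)\oplus\dots\oplus(F_{L+1}\cap E_L).$$
The first $t$ summands span $F_t$, and the others span $E_t$. Choose $W$ to make the summands orthogonal, take $w=b$, and apply Part 2. ∎

### B.3 Proof of Thm. 3.3

We build couplings of $O$ with a Gaussian vector that depend analytically on a parameter $\omega$. They are nonnegative for real $\omega$, and act as $L^2$ contractions for small complex $\omega$.

**One block.** Let $x$ have the law of $O_i$, and let $u$ be an independent standard Gaussian vector of the same dimension. Put $\alpha=|x|$ and $\beta=\langle x,u\rangle/|x|$, with $\beta=0$ if $x=0$. For $\omega\in\mathbb C$, define
$$h_\omega(x,u)=\begin{cases}\beta\sin(\omega\alpha),&|\beta|\le\alpha,\\ \alpha\sin(\omega\beta),&|\beta|>\alpha.\end{cases}$$
With $\mathbb E_x$ and $\mathbb E_u$ denoting integration in one variable, set
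$$K_\omega=1+\tfrac14\big(h_\omega+h_\omega^2-\mathbb E_xh_\omega^2-\mathbb E_uh_\omega^2+\mathbb Eh_\omega^2\big). \tag{4}$$
The function $h_\omega$ is odd in each variable, so $\mathbb E_xK_\omega=\mathbb E_uK_\omega=1$.

For real $\omega$ we have $|h_\omega|\le\min\{\alpha,|\beta|\}$. Thus $\mathbb E_uh_\omega^2\le1$ and $\mathbb E_xh_\omega^2\le\mathbb E\alpha^2\le2$. Since $h+h^2\ge-1/4$ for real $h$, it follows that $K_\omega\ge1-\frac14(\frac14+3)>0$.

For complex $\omega$,
$$|h_\omega|\le|\omega|\,\alpha|\beta|\,e^{|\omega|(\alpha+|\beta|)}.$$
Given $x\ne0$, the variable $\beta$ is standard Gaussian. So for $|\omega|<1/8$, the map $\omega\mapsto h_\omega$ is holomorphic into $L^4$, and $\|h_\omega\|_{L^4}\le C|\omega|$. The last four terms in (4) are an orthogonal projection of $h_\omega^2$. Hence there is a universal $\rho>0$ such that $\|K_\omega-1\|_{L^2}\le1$ for $|\omega|\le\rho$.

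The integral operator with kernel $K_\omega$ fixes constants. It sends mean-zero functions to mean-zero functions with norm at most $\|K_\omega-1\|_{L^2}$. It is therefore an $L^2$ contraction for $|\omega|\le\rho$. Finally, in $L^2$,
$$K_\omega=1+\tfrac\omega4\langle x,u\rangle+O(\omega^2).$$

**All blocks.** Let $T_\omega$ be the tensor product of these operators. It maps functions of $g$ to functions of $O$, and is an $L^2$ contraction for $|\omega|\le\rho$. For real $\omega$ it is a conditional expectation under a coupling of $O$ and $g$.

Take $f$ with $\mathbb E[fg^{\mathsf T}]=B$. By scaling and conditioning on $g$, assume that $f$ is a function of $g$ and $\mathbb E\|f\|^2\le1$. We must show $\mathbb E\|BO\|\le C\ell$. Choose a measurable $\theta(O)$ in the dual unit ball with $\langle\theta(O),BO\rangle=\|BO\|$, and set
$$\varphi(\omega)=\mathbb E\langle\theta(O),(T_\omega f)(O)\rangle.$$
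Then $\varphi'(0)=\frac14\mathbb E\|BO\|$, and $|\varphi(\omega)|\le\mathbb E\|f\|\le1$ for real $\omega$.

By John's theorem, there are coordinates in which $\|v\|\le|v|\le\sqrt d\,\|v\|$. In these coordinates $|\theta|\le1$ and $\mathbb E|f|^2\le d$. Thus $|\varphi(\omega)|\le\sqrt d$ for $|\omega|\le\rho$.

Let $D=\lceil\log_2(2d)\rceil$. By Cauchy's estimates, the Taylor polynomial of $\varphi$ of degree $D$ is within $\sqrt d\,2^{-D}\le1$ of $\varphi$ on $[-\rho/2,\rho/2]$. It is therefore bounded by 2 on that interval. Bernstein's inequality for polynomials gives $|\varphi'(0)|\le4D/\rho\le C\ell$. ∎

### B.4 Proof of Prop. 3.4

Write $\psi=\psi_m$. Add a small independent Gaussian vector to each block and renormalize. The resulting blocks converge in $L^2$ to the original ones, and both claims pass to the limit, the first by tightness of the couplings. So we may assume that each block has density $e^{-V}$, with $V$ smooth, even and convex, and with bounded Hessian.

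For one block, let $X$ be the stationary reversible diffusion
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,d\Gamma_t,$$
where $\Gamma$ is a Brownian motion. Its semigroup contracts mean-zero functions in $L^2$ by the factor $e^{-t/\psi^2}$ [20].

*Part 1.* Reversing time on $[0,T]$ negates $X_T-X_0$ and preserves $\int_0^T\nabla V(X_t)\,dt$. These two vectors are therefore uncorrelated. Since $\Gamma_T$ is independent of $X_0$,
$$\sqrt2\,\mathbb E[X_T\Gamma_T^{\mathsf T}]=\mathbb E[(X_T-X_0)(X_T-X_0)^{\mathsf T}]\succeq2(1-e^{-T/\psi^2})I.$$
Take $T=\psi^2$, $\zeta=X_T$ and $g=\Gamma_T/\psi$.

*Part 2.* Let $u_t(x)=\mathbb E[X_t\mid X_0=x]$. This map is odd. It is also 1-Lipschitz, because by convexity of $V$ two solutions driven by the same $\Gamma$ never move apart.

Take $T=\frac12\psi^2\log(2m)$ and $O_i=u_T(X_0)$ for block $i$. Then $O_i$ is symmetric and $\mathbb E|O_i|^2\le me^{-2T/\psi^2}\le1$. By (F3), $\mathbb E\exp(|O_i|/(C\psi))\le2$.

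The martingale $u_{T-t}(X_t)$ runs from $O_i$ to $X_T$ and has quadratic variation $\preceq2TI$. Maurey's lemma [10, Prop. 9] states that a continuous martingale $M$ with $M_0=0$ and $[M]\preceq I$ satisfies $\mathbb EF(M_\infty)\le\mathbb EF(g)$ for convex $F$. Run the blocks independently and apply the lemma conditionally on their starting points. This gives
$$\mathbb E\|B\xi\|\le\mathbb E\|BO\|+\sqrt{2T}\,\mathbb E\|Bg\|.$$
Apply Thm. 3.3 to $O/(C\psi)$ and to the scalar coordinates of $g/2$. ∎

### B.5 Proof of Thm. 3.5

Write $\|v\|_t=\min_{e\in E_t}\|v-e\|$, and define the seminorm $J(\xi)=\max_t\|A_t\xi_t\|_t$. The next lemma deals with the failures of a policy by stopping it early. It does not use the normalization of the covariance.

**Lemma B.1.** *Suppose some policy has $\mathbb P(\|y\|\le1)\ge1/2$. Then $\|\mu\|_0\le1$ and $\mathbb EJ^2\le C$. Moreover, there are a function $f$ of $\xi$ with $\|f\|\le3+J$, and numbers $p_t\in[1/4,1]$, with the following property. If the pairs $(\xi_t,g_t)$ are independent and each $g_t$ is standard Gaussian, then, column by column,*
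$$\mathbb E[fg_t^{\mathsf T}]\equiv p_tA_t\,\mathbb E[\xi_tg_t^{\mathsf T}]\pmod{E_t}. \tag{5}$$

*Proof.* Fixing a suitable random seed, assume that the policy is deterministic. Since $y\equiv\mu+\sum_tA_t\xi_t$ modulo $E_0$, (F4) gives $\|\mu\|_0\le1$.

Let $x_t$ be $\mu$ plus the terms of (1) with index at most $t$, so that $x_{L+1}=y$. Let
$$M_t=\mathbb P(\|y\|\le1\mid\xi_1,\dots,\xi_t).$$
For $t\le L$ we have $y\equiv x_t+\sum_{j>t}A_j\xi_j$ modulo $E_{t+1}$. So by (F4),
$$M_t\ge1/4\quad\Longrightarrow\quad\|x_t\|_t\le\|x_t\|_{t+1}\le3.$$
Also, $M_{L+1}\ge1/4$ implies $\|x_{L+1}\|\le1$.

Let $\tau\ge1$ be the first $t$ with $M_t<1/4$, or $L+1$ if there is none. Let $G$ be the event that there is none. Optional stopping gives $1/2\le\mathbb EM_\tau\le\mathbb P(G)+1/4$. Hence $p_t:=\mathbb P(\tau\ge t)\ge\mathbb P(G)\ge1/4$.

Since $A_t\xi_t\equiv x_t-x_{t-1}$ modulo $E_t$, we have $J\le6$ on $G$. By (F2), $\mathbb EJ^2\le C$.

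Let $f$ be a measurably chosen point of least norm in $x_\tau+E_\tau$. Then $\|f\|\le\|x_{\tau-1}\|_\tau+J\le3+J$. Modulo $E_t$,
$$f\equiv\big(f\mathbf 1_{\tau<t}+x_{t-1}\mathbf 1_{\tau\ge t}\big)+\sum_{j\ge t}\mathbf 1_{\tau\ge j}A_j\xi_j,$$
and all terms are square integrable in the quotient. Multiply by $g_t^{\mathsf T}$ and take expectations. The bracket depends only on $\xi_1,\dots,\xi_{t-1}$ and contributes zero. A term with $j>t$ contributes zero, because $\xi_j$ is centered and independent of $(\mathbf 1_{\tau\ge j},g_t)$. The term $j=t$ gives (5). ∎

*Proof of Thm. 3.5.* Take any $r>r_{\rm opt}(1/2)$ and rescale the norm so that $r=1$. Apply Lemma B.1, coupling the blocks independently as in Prop. 3.4(1). Choose $b\in\mu+E_0$ with $\|b\|\le1$, and put
$$B_t=\mathbb E[fg_t^{\mathsf T}]\,\big(p_t\,\mathbb E[\xi_tg_t^{\mathsf T}]\big)^{-1}. \tag{6}$$
By (5), $(b,B)$ is a lift. By (3), $\nu(B)\le8\psi_m(\mathbb E\|f\|^2)^{1/2}\le C\psi_m$.

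Prop. 3.2(3) and (3) give a weighted QP policy with outcome $b+B'\xi$ and $\nu(B')\le C\psi_m$. By Prop. 3.4(2),
$$\mathbb E\|B'\xi\|\le C\psi_m^2\sqrt{\log(2m)}\;\ell.$$
The map $x\mapsto\|B'x\|$ is $C\psi_m$-Lipschitz by (3). By (F3), $\|B'\xi\|$ exceeds its mean by more than $C\psi_m^2q$ with probability at most $\delta$. ∎

### B.6 Proof of Thm. 3.6

**The systems.** Given a matrix $A$ and a subspace $E=\operatorname{range}H$, take $L=1$, $s=0$ and
$$\mathbf Y_t=2(A\mathbf X_t+H\mathbf Z_t).$$
The contexts have independent coordinates with density $\frac12e^{-|x|}$, and the first observed context is $0$. With $\xi=\mathbf X_1$, we get $y=A\xi+H(z_0+z_1)$. So a policy may choose any point of $A\xi+E$ after seeing $\xi$.

Write $\xi^i$ for coordinates and $B^i$ for columns. If $\mathbb P(\|b+B\xi\|\le r)\ge1-\delta$, then
$$r\ge c\,\mathbb E\|B\xi\|\qquad\text{and}\qquad r\ge q\max_i\|B^i\|. \tag{7}$$
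The first bound follows from (F1) and (F2). The second holds because (F1) gives $\mathbb P(|\xi^i|\,\|B^i\|>r)\le\delta$.

In every example below, $A\xi$ is non-atomic modulo $E$, so $r_{\rm opt}>0$. The nonlinear policies will fail with probability at most $\delta/2$. Sufficiently small Laplace noise may therefore be added to $\mathbf Y_t$: their tolerance changes arbitrarily little, and (7) persists by (F1).

**The box.** Let $\|\cdot\|$ be the maximum norm and $A=I$. By Kashin's theorem [17], there is a subspace $E$ of dimension $\lfloor d/2\rfloor$ such that
$$\min_{e\in E}\|x-e\|\le C|x|/\sqrt d\qquad\text{for all }x.$$
By (F3), $|\xi|\le C(\sqrt d+q)$ with probability at least $1-\delta/2$. Since $q\le\sqrt d$, we get $r_{\rm opt}(\delta)\le C$.

By Prop. 3.2(2), every weighted QP has outcome $b+P\xi$, where $P$ is a projection with kernel $E$. Thus $\operatorname{tr}P\ge d/2$. Some diagonal entry is at least $1/2$, so $\max_i\|P^i\|\ge1/2$.

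Let $i^*$ be the index maximizing $|\xi^i|$. It is uniform and independent of the maximum. The signs of the coordinates are independent of their magnitudes, so
$$\mathbb E\|P\xi\|\ge\mathbb E\big[\operatorname{sgn}(\xi^{i^*})(P\xi)_{i^*}\big]=\frac{\operatorname{tr}P}{d}\,\mathbb E\max_i|\xi^i|\ge\tfrac12\log d.$$
By (7), $r_{\rm QP}(\delta)\ge c(\ell+q)$. ∎

### B.7 Proof of Thm. 3.7(1)

The idea is to linearize the policy using only its response to unusually large noise values.

Take any $r>r_{\rm opt}(\delta)$ and rescale the norm so that $r=1$. Put
$$\lambda=1+\tfrac14\log(1+q/\ell).$$
Since $q\ge\log2$, we have $\lambda\le1+q/4\le2q$.

Rescale each scalar noise variable, and its column $A^i$ inversely, so that $\mathbb P(|\xi^i|>1)=e^{-\lambda}$. The function $N_i(x)=-\log\mathbb P(|\xi^i|>x)$ is convex, with $N_i(0)=0$ and $N_i(1)=\lambda$. Hence
$$N_i(x)\le\lambda x\quad(0\le x\le1),\qquad N_i(x)\ge\lambda x\quad(x\ge1). \tag{8}$$
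So $|\xi^i|$ is stochastically at most $1+\mathcal E/\lambda$, with $\mathcal E$ standard exponential. Also, $s_i:=\mathbb E\big[|\xi^i|\;\big|\;|\xi^i|>1\big]\in[1,2]$.

Suppose $\xi^i$ belongs to $\xi_t$. Modulo $E_t$, the outcome is $A^i\xi^i$ plus a term independent of $\xi^i$. By (F1), $\mathbb P(|\xi^i|\,\|A^i\|_t>1)\le\delta$. With (8), this gives
$$\|A^i\|_t\le\max\{1,\lambda/q\}\le2. \tag{9}$$

**The lift.** Let $\gamma^i$ be fresh independent standard Gaussians. Set $g^i=\operatorname{sgn}(\xi^i)|\gamma^i|$ if $|\xi^i|>1$, and $g^i=\gamma^i$ otherwise. Then $g$ is standard Gaussian, and $\mathbb E[\xi g^{\mathsf T}]$ is diagonal with entries $\sqrt{2/\pi}\,e^{-\lambda}s_i$.

Lemma B.1 and formula (6) give a lift $(b,B)$ with $\|b\|\le1$ and $\nu(B)\le Ce^\lambda$. Its columns are
$$B^i=\frac{\mathbb E\big[f\operatorname{sgn}\xi^i\;\big|\;|\xi^i|>1\big]}{p_ts_i}.$$
Let $\xi^{(i)}$ be $\xi$ with coordinate $i$ set to zero. By (9), $J(\xi)\le J(\xi^{(i)})+2|\xi^i|$. By Jensen's inequality, $\mathbb EJ(\xi^{(i)})\le\mathbb EJ(\xi)\le C$. Since $\|f\|\le3+J$, we conclude that $\max_i\|B^i\|\le C$.

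**The tail.** Thm. 3.3, applied to $\xi/C$, gives $\mathbb E\|B\xi\|\le C\ell e^\lambda$. For independent symmetric variables with log-concave tails and $p\ge1$, Latała [21] proved
$$(\mathbb E\|B\xi\|^p)^{1/p}\le C\Big(\mathbb E\|B\xi\|+\sup_{\|v\|_*\le1}\big\|\langle B^{\mathsf T}v,\xi\rangle\big\|_{L^p}\Big).$$
Let $a=B^{\mathsf T}v$ with $\|v\|_*\le1$. Then $|a|\le Ce^\lambda$ by (3), and $\max_i|a_i|\le C$. By the contraction principle, we may replace $|\xi^i|$ by $1+\mathcal E_i/\lambda$. The moment inequalities of Khintchine and Bernstein then give
$$\|\langle a,\xi\rangle\|_{L^p}\le C\big(\sqrt p\,|a|+p\max_i|a_i|/\lambda\big).$$
Take $p=2q$. By Markov's inequality, with probability at least $1-\delta$,
$$\|b+B\xi\|\le C\big((\ell+\sqrt q)e^\lambda+q/\lambda\big).$$
Finally, $(\ell+\sqrt q)e^\lambda\le C\ell(1+q/\ell)^{3/4}\le C\Lambda$ and $q/\lambda\le C\Lambda$. ∎

### B.8 Proof of Thm. 3.7(2)

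We use the systems of Appx. B.6. The following lemma adapts Bourgain's example [7, 9] so that every vector has a cheap nonlinear preimage.

**Lemma B.2.** *For every integer $k\ge1$, there are a normed space $\mathcal X_k$ of dimension at most $e^{Ck}$ and a linear map $\Pi:\mathcal X_k\to\mathbb R^{k^2}$ such that:*

1. *every $x$ equals $\Pi y$ for some $y$ with $\|y\|\le4|x|$;*
2. *$\mathbb E\|B\xi\|\ge\operatorname{tr}(\Pi B)$ for every linear $B:\mathbb R^{k^2}\to\mathcal X_k$, where $\xi$ has independent coordinates with density $\frac12e^{-|x|}$.*

*For $k=1$ one may take $\mathcal X_1=\mathbb R$ and $\Pi$ the identity.*

*Proof.* The last claim is immediate. For $|x|\le1$ and $\theta\in\{\pm1\}^{k^2}$, let
$$F_x(\theta)=\operatorname{Im}\prod_j(1+\mathrm ix_j\theta_j).$$
Then $|F_x|\le\sqrt e$, and $\mathbb E[\theta F_x(\theta)]=x$ for uniform $\theta$. Expanding over subsets $I$ gives $F_x(\theta)=\langle\alpha_x,\beta_\theta\rangle$, where
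$$\alpha_x=\Big(\operatorname{Im}(\mathrm i^{|I|})\,k^{|I|/2}\prod_{j\in I}x_j\Big)_I,\qquad\beta_\theta=\Big(k^{-|I|/2}\prod_{j\in I}\theta_j\Big)_I.$$
We have $|\alpha_x|^2\le\prod_j(1+kx_j^2)\le e^k$ and $|\beta_\theta|^2=(1+1/k)^{k^2}\le e^k$.

Let $x$ range over a $1/4$-net of the unit ball with at most $9^{k^2}$ points. The Johnson–Lindenstrauss lemma [22] preserves the inner products of $M$ vectors of length at most 1, up to error $\epsilon$, in dimension $C\epsilon^{-2}\log M$. Apply it to the vectors $e^{-k/2}\alpha_x$ and $e^{-k/2}\beta_\theta$ with $\epsilon=e^{-k}/4$. This yields a space $\mathcal X_k$ of functions on the cube, of dimension at most $Ck^2e^{2k}$, that contains a uniform $1/4$-approximation of $F_x$ for each net point $x$.

Give $\mathcal X_k$ the supremum norm, and let $\Pi y=\mathbb E[\theta y(\theta)]$. Bessel's inequality gives $|\Pi y|\le\|y\|$. So every $x$ in the unit ball is within $1/2$ of some $\Pi y$ with $\|y\|\le\sqrt e+1/4\le2$. Iterating on the residual proves Part 1.

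For Part 2, evaluate the function $B\xi$ at $\theta=\operatorname{sgn}\xi$. Since $\mathbb E|\xi^i|=1$, the expected value is $\sum_i\mathbb E[\theta_iB^i(\theta)]=\operatorname{tr}(\Pi B)$. ∎

*Proof of Thm. 3.7(2).* For bounded $d$, $\Lambda$ is bounded and the claim follows from $r_{\rm aff}\ge r_{\rm opt}$. So let $d$ be large. Examples of smaller dimension are padded with zero coordinates. Put $k_0=\lfloor c\log d\rfloor$, with $c$ small enough that $k_0\le\ell$ and $\dim\mathcal X_{k_0}\le d^{1/4}$.

A constraint $\Phi y=\xi$, with $\Phi$ linear and onto, is realized in Appx. B.6 by taking $E=\ker\Phi$ and $A$ a right inverse of $\Phi$. Affine outcomes $b+B\xi$ then satisfy $\Phi B=I$.

**Case $q\le\ell$.** Take $y\in\mathcal X_{k_0}$ with the constraint $\Pi y=\xi$. Lemma B.2(1) and (F3) give $r_{\rm opt}\le C(k_0+q)\le C\ell$. Lemma B.2(2) and (7) give $r_{\rm aff}\ge ck_0^2$. The ratio is at least $c\ell\ge c'\Lambda$.

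**Case $q>\ell$.** Let $k=k_0$ if $q\le d^{1/3}$, and $k=1$ otherwise. Put
$$N=\Big\lceil\frac{q^2}{4k^2}\Big\rceil,\qquad n=Nk^2\in[q^2/4,\,2q^2],\qquad\lambda=2\log(2q/k).$$
For both choices of $k$, we have $1\le\lambda\le C\log(2+q/\ell)$.

The outcome is $y=(y',y_1,\dots,y_N)\in\mathbb R^n\times\mathcal X_k^N$. Its dimension is at most $4q^2d^{1/4}\le d$ for the first choice of $k$, and is $2\lceil q^2/4\rceil\le d$ for the second. The norm and the constraint are
$$\|y\|=\max\Big\{\frac{\|y'\|_\infty}{\lambda},\ \frac1q\sum_{j=1}^N\|y_j\|\Big\},\qquad y'+(\Pi y_1,\dots,\Pi y_N)=\xi.$$

*A nonlinear policy.* Let $y'$ be $\xi$ clipped to $[-\lambda,\lambda]^n$. Split the excess $\xi-y'$ into independent blocks $e_1,\dots,e_N\in\mathbb R^{k^2}$. Choose $y_j$ with $\Pi y_j=e_j$ and $\|y_j\|\le4|e_j|$.

Each coordinate of $e_j$ is Laplace with probability $e^{-\lambda}$ and zero otherwise. With $\sigma=ke^{-\lambda/2}=k^2/(2q)$, we claim that
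$$\log\mathbb Ee^{c|e_j|}\le C\sigma.$$
If $\sigma\ge1$, this follows from (F3), since $|e_j|$ is a 1-Lipschitz function of $\xi$ with mean at most $\sqrt2\,\sigma$. If $\sigma<1$, bound $|e_j|$ by the sum of the absolute values of its coordinates. This gives $\mathbb Ee^{|e_j|/2}\le(1+e^{-\lambda})^{k^2}\le e^{\sigma^2}$, which proves the claim.

Now $N\sigma=n/(2q)\le q$. By Chernoff's bound, $\sum_j|e_j|\le Cq$ with probability at least $1-\delta/2$. Hence $r_{\rm opt}(\delta)\le C$.

*Affine policies.* Let $B'$ be the linear part of $y'$, and let $B_{jj}$ be the coefficient of the $j$th block of $\xi$ in $y_j$. The constraint gives
$$\operatorname{tr}B'+\sum_j\operatorname{tr}(\Pi B_{jj})=n.$$
If $\operatorname{tr}B'\ge n/2$, some column of $B$ has norm at least $1/(2\lambda)$. Otherwise, Jensen's inequality and Lemma B.2(2) give
$$\mathbb E\|B\xi\|\ge\frac1q\sum_j\operatorname{tr}(\Pi B_{jj})\ge\frac n{2q}\ge\frac q8.$$
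In either case, (7) yields $r_{\rm aff}(\delta)\ge cq/\lambda\ge c'\Lambda$. ∎
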